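\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Yes}{\textsc{Yes}}
\newcommand{\No}{\textsc{No}}

\title{Simple Proofs for Differentially Private Selection via Federated APIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asi, Feldman, Nelson, Nguyen, Talwar and Zhou recently separated two interfaces for federated differential privacy. To select among $d$ candidates, Gaussian aggregation with total zCDP budget $\rho$ needs $n=\Omega(\sqrt{d/\rho})$ users, whereas the Sparse Vector Technique (SVT) achieves error $O(\log(dn)/\eps)$ with $O(d\log^*n+\log^3n)$ queries in expectation. We give short proofs of both halves of this separation. For the lower bound, one second-moment computation replaces the Hellinger cut-and-paste machinery and gives $n>\sqrt{d/(8\rho)}$. For the upper bound, one recursion on the two halves of the candidate set, taken in random order, replaces the phases of sampling, filtering and binary search. The simpler algorithm is also better: it makes $O(d+\log^{5/2}n)$ queries in expectation, and with probability $1-\beta$ its error is $O(\log(d/\beta)/\eps)$ for every $n$.
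\end{abstract}

\section{Introduction}
Differential privacy (DP)~\cite{DMNS06} limits the influence that one person's record can have on the outcome of a computation. In a federated system the analyst does not see the records. She calls a few audited primitives, and an accountant adds up their privacy costs. What she can learn therefore depends on which primitives the system offers.

Selection is a natural test. Each of $n$ users gives each of $d$ candidates a score in $[0,1]$, and we want a candidate whose total is close to the largest. A trusted curator achieves error $O(\log d/\eps)$ with the exponential mechanism~\cite{MT07}. Asi et al.~\cite{AFNNTZ26} proved that noisy sums, even adaptively chosen ones, cannot solve the problem with fewer than order $\sqrt d$ users at a constant privacy budget. They also proved that a primitive for noisy threshold comparisons, the Sparse Vector Technique (SVT)~\cite{DNRRV09}, nearly matches the curator with a nearly linear number of queries.

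In this work, we give simpler proofs of both theorems.

\section{Our Contributions}
Our first result is the lower bound of~\cite[Theorem 4.4]{AFNNTZ26}, with an explicit constant. The terms in the statement are defined in Section~\ref{sec:lower}.

\begin{theorem}
\label{thm:lower}
If an algorithm with access to the Gaussian aggregation oracle satisfies compositional $\rho$-zCDP and is $2/3$-accurate for Sparse Boolean distinguishing, then $n>\sqrt{d/(8\rho)}$. The queries, their number and their noise scales may all be chosen adaptively.
\end{theorem}

We keep the first step of~\cite{AFNNTZ26}, which is to split the oracle's noise among the users~\cite{DKMMN06}. From there, the original proof uses Jayram's cut-and-paste inequality~\cite{Jay09}, a domination lemma from~\cite{BGMNW16}, a comparison of the Jensen--Shannon and Hellinger distances, and a conversion from KL stability to mutual information. We need none of these. We observe instead that, in each coordinate, the posterior biases of different users are \emph{uncorrelated}, and that the likelihood ratio of the planted distribution is an explicit product of terms involving these biases. Jensen's inequality and Cauchy--Schwarz then finish the proof.

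Our second result implies the upper bound of~\cite[Theorem 2.2]{AFNNTZ26} and its high-probability version in Section 6.3 of that paper.

\begin{theorem}
\label{thm:upper}
Let $n\ge2$, $d\ge1$, $\eps\in(0,1]$ and $\beta\in(0,1/d]$. There is an $\eps$-DP selection algorithm in the SVT model whose additive error is at most $\frac{96}{\eps}\ln\frac{208d}{\beta}$ with probability at least $1-\beta$, and which makes $O(d+\log^{5/2}n)$ queries in expectation. For $\beta=1/(dn)$, its expected error is $O(\log(dn)/\eps)$.
\end{theorem}

The algorithm of~\cite{AFNNTZ26} runs $O(\log^*n)$ phases. Each phase has a sampling step, two binary searches, a filtering pass and a fallback for overflow. Ours is a single recursive procedure, analyzed by one induction and geometric series. It also removes the $\log^*n$ factor from the query count and the $\log\log n$ term from the high-probability error (Figure~\ref{fig:summary}). When $\log n\le d^{2/5}$ it makes $O(d)$ queries in expectation, matching the $\Omega(d)$ bound noted in~\cite{AFNNTZ26}. We do not claim that the $\log^{5/2}n$ term is optimal.

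The only results we use without proof in these two theorems are the privacy of one SVT stream and basic composition.

\begin{figure}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
 & \textbf{Asi et al.~\cite{AFNNTZ26}} & \textbf{This work}\\
\midrule
Aggregation: users needed & $\Omega(\sqrt{d/\rho})$ & $>\sqrt{d/(8\rho)}$\\
SVT: error with probability $1-\beta$ & $O\big(\frac1\eps\log\frac{d\log n}{\beta}\big)$ & $O\big(\frac1\eps\log\frac d\beta\big)$\\
SVT: expected number of queries & $O(d\log^*n+\log^3n)$ & $O(d+\log^{5/2}n)$\\
\bottomrule
\end{tabular}
\caption{Bounds for selection among $d$ candidates with $n$ users.}
\label{fig:summary}
\end{figure}

\textbf{Other related work.}
The factorization of a transcript's probability over the players is a standard tool in communication complexity~\cite{BJKS04}. For interactive testing and estimation it is usually exploited through Hellinger cut-and-paste arguments~\cite{BGMNW16,DR19,ACST20}, including in recent work on the coin problem~\cite{KJ26} and on planted structures~\cite{GHPS26}. Closer in spirit to our Lemma~\ref{lem:tv} is Gronemeier's bound for multiparty AND~\cite{Gro09}, which works from the factorization using KL divergence. Our Lemma~\ref{lem:bias} is the entropic level-1 inequality~\cite{IMR14,HL20}, proved by the Donsker--Varadhan change of measure as in~\cite{RZ16}.

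Our algorithm is an instance of Chan's randomized optimization technique~\cite{Cha99}: visit the subproblems in random order, and solve one only when a decision procedure says that it improves on the best value so far. The descending scan, and the idea of giving geometrically smaller budgets to coarser estimates, come from~\cite{AFNNTZ26}. What we add is that these ideas fit together. Chan's recursion bounds the expected number of queries, while the geometric budgets pay for the whole recursion tree in the worst case. Without noise, Gao et al.~\cite{GGKLS93} showed that $\Theta(d+\log n)$ unary predicates are necessary and sufficient to find the maximum of $d$ elements of $[n]$. Recursive algorithms for private selection also appear in~\cite{Ste25,LM25}, in a model that allows non-additive queries such as the maximum score in a set.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\TV(P,Q)=\sup_H\,(Q(H)-P(H))$ for total variation distance. A dataset is a tuple $(x^1,\dots,x^n)\in\calX^n$, with one record per user.

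\begin{definition}[\cite{DMNS06}]
An algorithm is $(\eps,\delta)$-DP if, whenever one record is replaced, the probability $p'$ of any set of outputs and its former probability $p$ satisfy $p'\le e^\eps p+\delta$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

Basic composition~\cite{DR14} says that running an $\eps_1$-DP algorithm, then an $\eps_2$-DP algorithm, and so on, is $(\sum_t\eps_t)$-DP, even if each algorithm is chosen based on the earlier outputs.

In the \emph{selection problem} we are given $f_1,\dots,f_d:\calX\to[0,1]$. Candidate $j$ has score $s_j=\sum_if_j(x^i)\in[0,n]$, and the additive error of the output $j$ is $\max_ks_k-s_j$.

\section{The Lower Bound for Selection via Noisy Aggregates}
\label{sec:lower}
We first recall the model and the problem from~\cite{AFNNTZ26}, writing bits as $\pm1$.

\begin{definition}
The \emph{Gaussian aggregation oracle} takes a function $\phi:\calX\to\R^k$ with $\|\phi(x)\|\le1$ for all $x$, where $k$ is arbitrary, and a scale $\sigma>0$. It answers with an independent draw from $\calN(\sum_i\phi(x^i),\sigma^2I_k)$. An algorithm whose only access to the data is this oracle satisfies \emph{compositional $\rho$-zCDP} if its scales obey $\sum_t2/\sigma_t^2\le\rho$ on every execution.
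\end{definition}

\begin{problem}[Sparse Boolean distinguishing]
Let $U$ be uniform on $\calX=\{\pm1\}^d$, and let $D_j$ be $U$ conditioned on $x_j=1$. With probability $1/2$ the dataset is drawn from $U^n$. Otherwise it is drawn from $D_V^n$ for a uniformly random $V\in[d]$. An algorithm is \emph{$2/3$-accurate} if it names the correct case with probability at least $2/3$.
\end{problem}

We prove the following more general statement.

\begin{theorem}
\label{thm:tv}
Let $\calA$ satisfy compositional $\rho$-zCDP. Let $Q$ and $P_j$ be the laws of its output on data from $U^n$ and $D_j^n$, respectively. Then
\[
\frac1d\sum_{j=1}^d\TV(P_j,Q)\le w+\sqrt w,\qquad\text{where } w=\frac{n^2\rho}{2d}.
\]
\end{theorem}

The idea is to measure how far the users' noisy messages move the posterior mean of each input bit. The budget bounds the sum of the squares of these biases, so a typical coordinate receives only a $1/d$ share of it. A coordinate with a small share can be planted without being noticed.

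We may assume that $\calA$ asks at most $T$ queries, by cutting it off and letting $T\to\infty$. We may also assume that it is deterministic, by fixing its coins and using the convexity of $\TV$.

\paragraph{Splitting the noise.}
Draw $X=(X^1,\dots,X^n)$ from $U^n$. The symbol $\E$ will always refer to this input distribution. When $\calA$ asks $(\phi_t,\sigma_t)$, let each user $i$ announce
\[
Y_{t,i}=\phi_t(X^i)+\xi_{t,i},\qquad \xi_{t,i}\sim\calN\big(0,\tfrac{\sigma_t^2}{n}I\big),
\]
with fresh noise, and give $\sum_iY_{t,i}$ to $\calA$. This simulates the oracle exactly on every dataset. The transcript $M=(Y_{t,i})_{t,i}$ determines all queries, all scales and the output.

Given $X=x$, the density of $M$ at $m$ is a product of Gaussian densities, one per announcement. Grouping them by user puts it in the form $\prod_ig_i(m,x^i)$. The prior on $X$ is a product too, so by Bayes' rule
\begin{equation}
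\label{eq:indep}
X^1,\dots,X^n\text{ are independent given }M.
\end{equation}
Define the \emph{posterior biases} $b_{ij}=\E[X^i_j\mid M]\in[-1,1]$, which are functions of $M$.

We first show that each user has little bias in total.

\begin{lemma}
\label{lem:bias}
For every user $i$, we have $\sum_j\E[b_{ij}^2]\le n\rho/2$.
\end{lemma}
\begin{proof}
Consider a second experiment, with expectation $\E'$, which differs only in that user $i$ announces pure noise $\xi_{t,i}$. In it, $X^i$ is uniform and independent of $M$. The log-likelihood ratio of $(X,M)$ between the real experiment and the second one is
\[
\Lambda=\sum_t\frac{n}{2\sigma_t^2}\Big(\|Y_{t,i}\|^2-\|Y_{t,i}-\phi_t(X^i)\|^2\Big).
\]
In the real experiment the bracket equals $\|\phi_t(X^i)\|^2+2\langle\phi_t(X^i),\xi_{t,i}\rangle$, and $\xi_{t,i}$ has mean zero given $X$ and the past. Hence $\E\Lambda\le\E\sum_tn/(2\sigma_t^2)\le n\rho/4$.

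Let $F=\sum_j(b_{ij}X^i_j-b_{ij}^2/2)$, using the same functions $b_{ij}$ of $M$ in both experiments. Conditioning on $M$ and using $\cosh b\le e^{b^2/2}$ gives
\[
\E F=\frac12\sum_j\E[b_{ij}^2],\qquad
\E'e^F=\E'\prod_j\cosh(b_{ij})\,e^{-b_{ij}^2/2}\le1.
\]
By Jensen's inequality, $e^{\E F-\E\Lambda}\le\E e^{F-\Lambda}=\E'e^F\le1$. Thus $\E F\le\E\Lambda\le n\rho/4$.
\end{proof}

We next show that a coordinate with little bias is hard to detect. This step replaces the cut-and-paste inequality.

\begin{lemma}
\label{lem:tv}
For every coordinate $j$, we have $\TV(P_j,Q)\le w_j+\sqrt{w_j}$, where $w_j=\sum_i\E[b_{ij}^2]$.
\end{lemma}
\begin{proof}
Write $b_i=b_{ij}$. The density of $D_j^n$ with respect to $U^n$ is $\prod_i(1+X^i_j)$. So by~\eqref{eq:indep}, every event $H$ determined by the output satisfies
\[
Q(H)-P_j(H)=\E\Big[\mathbf 1_H\Big(1-\prod_i(1+X^i_j)\Big)\Big]=\E\Big[\mathbf 1_H\Big(1-\prod_i(1+b_i)\Big)\Big].
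\]
For $b\in[-1,1]$, multiplying $1\ge(1-b)e^b$ by $1+b$ gives $1+b\ge(1-b^2)e^b$. Therefore
\[
1-\prod_i(1+b_i)\le1-e^{-|\sum_ib_i|}\prod_i(1-b_i^2)\le\sum_ib_i^2+\Big|\sum_ib_i\Big|.
\]
The last step uses $1-\prod_kz_k\le\sum_k(1-z_k)$ for $z_k\in[0,1]$, and $1-e^{-y}\le y$. The right side is nonnegative, so $\TV(P_j,Q)\le w_j+\E|\sum_ib_i|$.

Finally, the biases are uncorrelated. For $i\ne k$, \eqref{eq:indep} gives
\[
\E[b_ib_k]=\E\big[\E[X^i_jX^k_j\mid M]\big]=\E[X^i_jX^k_j]=0.
\]
Hence $\E(\sum_ib_i)^2=w_j$, and $\E|\sum_ib_i|\le\sqrt{w_j}$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:tv} and~\ref{thm:lower}]
Summing Lemma~\ref{lem:bias} over the users gives $\frac1d\sum_jw_j\le w$. Theorem~\ref{thm:tv} now follows from Lemma~\ref{lem:tv} and the concavity of the square root.

A distinguisher succeeds with probability at most $\frac12+\frac1{2d}\sum_j\TV(P_j,Q)$, so $2/3$-accuracy forces $w+\sqrt w\ge1/3$. If $w\le1/16$, then $w+\sqrt w\le5/16<1/3$. Hence $w>1/16$, that is, $n>\sqrt{d/(8\rho)}$.
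\end{proof}

The same bound holds for selecting the planted coordinate. If $d\ge3$ and $\calA$ outputs $V$ with probability at least $2/3$ on $D_V^n$, then $\frac1d\sum_j\TV(P_j,Q)\ge\frac1d\sum_j(P_j(j)-Q(j))\ge\frac23-\frac1d\ge\frac13$.

As in~\cite{AFNNTZ26}, suppose that the accountant certifies $(\eps,\delta)$-DP through the usual conversion $\eps=\rho+2\sqrt{\rho\ln(1/\delta)}$~\cite{BS16}. Then $\rho\le\eps^2/(4\ln(1/\delta))$, and we get $n>\sqrt{d\ln(1/\delta)/2}\,/\eps$. Appendix~\ref{app:info} shows that the argument also recovers the general information bound of~\cite{AFNNTZ26}.

\section{The SVT Primitive}
An \emph{SVT stream} is opened with a budget $\eps'$, at which point it draws a secret $\gamma\sim\Lap(2/\eps')$. A query is a pair $(f,\tau)$ with $f:\calX\to[0,1]$ and $\tau\in\R$. Writing $s=\sum_if(x^i)$, the stream draws a fresh $\nu\sim\Lap(4/\eps')$ and answers \Yes{} if $s+\nu>\tau+\gamma$, and \No{} otherwise. It closes after its first \Yes. An algorithm in the \emph{SVT model} accesses the data only through such streams.

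\begin{fact}[\cite{DNRRV09}; {\cite[Theorem 3.23]{DR14}}]
\label{fact:priv}
The sequence of answers of a stream with budget $\eps'$ is $\eps'$-DP.
\end{fact}

Call a stream \emph{$a$-accurate} if each of its answers satisfies
\[
\Yes\ \Longrightarrow\ s>\tau-a,\qquad\qquad\No\ \Longrightarrow\ s<\tau+a.
\]
The next guarantee is standard, and we include its short proof.

\begin{fact}
\label{fact:acc}
If $a\ge\frac8{\eps'}\ln\frac{2K}{\beta'}$, then a stream with budget $\eps'$ that receives at most $K$ queries is $a$-accurate with probability at least $1-\beta'$.
\end{fact}
\begin{proof}
It suffices that all of the at most $K+1$ noise variables have magnitude less than $a/2$. Each violates this with probability at most $e^{-\eps'a/8}\le\beta'/(2K)$.
\end{proof}

We use nothing about the streams beyond these two facts.

\section{Selection in the SVT Model}
Write $S(C)=\max_{j\in C}s_j$ for a nonempty set $C$ of candidates. If we know $S(C)$ up to $O(a)$, then one $a$-accurate stream can select from $C$ with error $O(a)$, by making a constant number of passes at descending thresholds.

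To get this rough value, we split $C$ in two and recurse on a random half, with $8$ times the error and a quarter of the budget. We recurse on the other half only if a test shows that it is strictly better. A call thus has at most $2$ children, which the budget can afford because $2<4$. It has at most $3/2$ children on average, which keeps the number of queries small because $3/2<2$.

At depth $r=0,1,\dots$ of the recursion we use
\[
\eps_r=\frac{\eps}{4^{r+1}},\qquad a_r=8^r\alpha,\qquad\text{where }\alpha=\frac{32}{\eps}\ln\frac{208d}{\beta}.
\]
The algorithm outputs the index returned by \textsc{Select}$([d],0)$.

\begin{algorithm}[htb]
\caption{\textsc{Select}$(C,r)$}
\label{alg:select}
\begin{algorithmic}[1]
\Require{A nonempty set $C\subseteq[d]$ and a depth $r$}
\Ensure{An index $j\in C$ and an estimate $v$ of $S(C)$}
\State{\textbf{if} $3a_r\ge n$ \textbf{then return} $(\min C,\,n)$}
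\State{Split $C$ into its first $\lceil|C|/2\rceil$ elements and the rest, and call the two parts $A$ and $B$ in uniformly random order. If $|C|=1$, take $A=C$ and $B=\emptyset$.}
\State{$(\cdot,u)\gets\textsc{Select}(A,r+1)$}
\State{Open a stream with budget $\eps_r$ and ask $(f_j,u+a_r)$ for each $j\in B$, stopping at a \Yes} \Comment{test}
\State{\textbf{if} the test got a \Yes{} \textbf{then} $(\cdot,u)\gets\textsc{Select}(B,r+1)$}
\State{Open a new stream with budget $\eps_r$} \Comment{scan}
\For{$\tau=u,\ u-a_r,\ \dots,\ u-25a_r$}
\For{$j\in C$}
\State{\textbf{if} the answer to $(f_j,\tau)$ is \Yes{} \textbf{then return} $(j,\,\tau+2a_r)$}
\EndFor
\EndFor
\State{\textbf{return} $(\min C,\,n)$}
\end{algorithmic}
\end{algorithm}

Let $R$ be the least $r\ge0$ with $3a_r\ge n$. Since $\alpha\ge1$ and $n\ge2$, we have $R\le\lceil\log_8n\rceil\le\log_2n$. Every execution lies within a binary tree of depth $R$. We reserve two streams for each internal node of this tree, hence $2^{r+1}$ streams at depth $r$, and leave them idle if the node is not visited.

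We begin with privacy, which holds however the streams answer.

\begin{lemma}
\label{lem:priv}
The algorithm is $\eps$-DP.
\end{lemma}
\begin{proof}
The reserved streams have total budget at most $\sum_{r\ge0}2^{r+1}\eps/4^{r+1}=\eps$. Apply Fact~\ref{fact:priv} and basic composition.
\end{proof}

We turn to accuracy. Let $\calE$ be the event that, for every $r$, every stream at depth $r$ is $a_r$-accurate. Such a stream receives at most $26d$ queries, and
\[
\frac8{\eps_r}\ln\frac{2\cdot26d}{\beta/4^{r+1}}=\frac{32\cdot4^r}{\eps}\Big(\ln\frac{208d}{\beta}+r\ln4\Big)\le4^r(r+1)\alpha\le a_r.
\]
By Fact~\ref{fact:acc}, it fails with probability at most $\beta/4^{r+1}$, whatever happened before it was opened. Summing over the reserved streams as in Lemma~\ref{lem:priv} gives $\Pr[\calE]\ge1-\beta$.

\begin{lemma}
\label{lem:util}
On the event $\calE$, every call \textsc{Select}$(C,r)$ returns $(j,v)$ with $j\in C$ and
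\[
S(C)\le v\le s_j+3a_r.
\]
Moreover, it recurses on $B$ only if $S(B)>S(A)$.
\end{lemma}
\begin{proof}
We use downward induction on $r$. For $r=R$ we have $S(C)\le n\le3a_r\le s_j+3a_r$. Now let $r<R$ and $a=a_r$. Since $3a_{r+1}=24a$, the first recursive call gives $S(A)\le u\le S(A)+24a$. We claim that when the scan starts,
\begin{equation}
\label{eq:rough}
u-24a\le S(C)\le u+2a.
\end{equation}
If the test gets no \Yes, then every score in $B$ is below $u+2a$, and \eqref{eq:rough} follows. If it gets a \Yes, then $S(B)>u\ge S(A)$, which proves the last assertion of the lemma. In this case $S(C)=S(B)$, and \eqref{eq:rough} is guaranteed by the second recursive call.

By~\eqref{eq:rough}, the best candidate in $C$ cannot get a \No{} at the threshold $u-25a$. So the scan ends with a \Yes{} to some query $(f_j,\tau)$. Then $s_j>\tau-a$, which gives $v=\tau+2a<s_j+3a$. It remains to check that $S(C)\le\tau+2a$. If $\tau=u$, this is in~\eqref{eq:rough}. Otherwise it holds because every candidate in $C$ got a \No{} at the threshold $\tau+a$.
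\end{proof}

It remains to count the queries.

\begin{lemma}
\label{lem:queries}
The algorithm makes $O(d+d^{3/5}\log n)$ queries in expectation.
\end{lemma}
\begin{proof}
A call on $C$ makes at most $27|C|$ queries of its own. The sets at any one depth are disjoint, so every execution makes at most $27dR$ queries. Executions outside $\calE$ therefore contribute at most $27\beta dR\le27R$ to the expectation.

The tree of sets is fixed in advance, and only the order of the two parts at each node is random. Toss these coins for all nodes beforehand. Mark the root. For each marked node, mark its child $A$, and also mark its child $B$ if $B\ne\emptyset$ and $S(B)>S(A)$. By Lemma~\ref{lem:util}, on $\calE$ the algorithm visits only marked nodes. The marks depend on the scores and the coins alone, so we can count them without conditioning on $\calE$.

Whether a node is marked is independent of its own coin, and at most one of its two orders has $S(B)>S(A)$. So a marked node has at most $3/2$ marked children in expectation. Let $k=\lceil\log_2d\rceil$. At depth $r\le k$, each set has size at most $2^{k-r}$, and the expected number of marked nodes is at most $(3/2)^r$. From depth $k$ on, the sets are singletons and have one child each. Executions in $\calE$ therefore contribute at most
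\[
27\Big(\sum_{r<k}(3/2)^r\,2^{k-r}+(3/2)^kR\Big)\le27\big(8d+2d^{3/5}R\big),
\]
where we used $2^k\le2d$ and $3/2\le2^{3/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Privacy is Lemma~\ref{lem:priv}. On $\calE$, Lemma~\ref{lem:util} at the root bounds the error by $3\alpha=\frac{96}{\eps}\ln\frac{208d}{\beta}$. The query bound follows from Lemma~\ref{lem:queries}, because $d^{3/5}\log n\le\max\{d,\log^{5/2}n\}$. The error never exceeds $n$, so for $\beta=1/(dn)$ its expectation is at most $3\alpha+\beta n=O(\log(dn)/\eps)$.
\end{proof}

\appendix
\section{The Information Bound for General Protocols}
\label{app:info}
Asi et al.\ derive their lower bound from a statement about arbitrary blackboard protocols~\cite[Theorem A.1]{AFNNTZ26}. In such a protocol, each message depends only on the sender's input, the sender's private coins and the transcript so far. The transcript $M$ includes the public coins and determines the output. We did not need this statement above, but our two lemmas prove it as well.

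\begin{theorem}
If a blackboard protocol is $2/3$-accurate for Sparse Boolean distinguishing, then $I(X;M)>d/32$ nats when $X\sim U^n$.
\end{theorem}
\begin{proof}
Grouping the messages by sender factorizes the likelihood of a transcript, so \eqref{eq:indep} holds. Lemma~\ref{lem:tv} uses nothing else about the protocol.

In the proof of Lemma~\ref{lem:bias}, let the second experiment draw $X^i$ and $M$ independently from their true marginals, and let $\Lambda$ be the log-likelihood ratio of $(X^i,M)$. Then $\E\Lambda=I(X^i;M)$ and $\E e^{F-\Lambda}\le\E'e^F\le1$, so $\sum_j\E[b_{ij}^2]\le2I(X^i;M)$.

The inputs are independent, so $\sum_iI(X^i;M)\le I(X;M)$. The conclusion of Theorem~\ref{thm:tv} therefore holds with $w=2I(X;M)/d$. As before, $2/3$-accuracy forces $w>1/16$.
\end{proof}

The uniform case has probability $1/2$. Hence the information conditioned on the case and on $V$, which is the quantity bounded in~\cite{AFNNTZ26}, exceeds $d/64$.

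\end{document}
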